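# The best knots in hindsight: limits of free knot spline estimation for diffusion processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the error of a maximum likelihood spline estimate of a drift coefficient can be made by someone who chooses the knots knowing both the data and the true drift. There may be nearly as many knots as coefficients, so the knots might be placed to cancel the noise. We show that this gains at most a constant factor. For every drift, every spline order and any number of time-dependent covariates, the smallest realized error has the order of the best tradeoff between bias and variance over nonrandom knots. The conclusion fails completely if B-splines may be selected individually. As an application, we find the best rate that any knot selection rule can attain over a Besov space, as a function of the permitted mesh ratio. A bounded ratio gives the rate of linear estimators. An unrestricted ratio gives spatial adaptation in exactly one of the dimensions.

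*MSC:* primary 62G08; secondary 62M05, 41A15

*Keywords:* Besov spaces; Drift coefficient; Free knot splines; Lower bounds; Oracle; Tensor products

## 1. Introduction

Stone and Huang (2003), cited below as SH (2003), estimated the drift $\eta$ of a diffusion type process from $n$ independent paths. They maximized the likelihood over a tensor product spline space $\mathbb G_\gamma$ and then over its knots $\gamma$. Let $\hat\eta_\gamma$ be the estimate in $\mathbb G_\gamma$, let $N_\gamma$ be the dimension of that space, and let $\rho_\gamma$ be its distance from $\eta$. As in Stone and Huang (2002), they motivated their results by the inequality

$$
\inf_\gamma\|\hat\eta_\gamma-\eta\|^2=O_P\Big(\inf_\gamma\,(\rho_\gamma^2+N_\gamma/n)\Big)\tag{1.1}
$$

and proposed both sides as benchmarks for the free knot estimate.

We ask whether (1.1) can be reversed when $\rho_\gamma$ is measured in $L_2$. The left side is the error of the best knots in hindsight, and it bounds the error of every knot selection rule from below. There is reason to suspect that it is much smaller than the right side. For step functions in Gaussian white noise, knots placed at zeros of the driving Brownian motion remove the noise from every cell but the last, however many knots there are. Thus the estimation error has no lower bound of order $N_\gamma/n$ that is uniform in $\gamma$.

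Nevertheless, the two sides of (1.1) have the same order for every $\eta$. This is special to complete spline spaces: if spans of individually selected B-splines are allowed, the left side is zero in white noise.

The result gives lower bounds that apply to all knot selection rules at once. For a Besov space $B^s_{p,\infty}$ in $d$ variables with $p\le2$, the best attainable rate is $n^{-2s'/(2s'+d)}$. Under the bounded mesh ratio of SH (2003), $s'=s-d(1/p-1/2)$. Without that restriction, $s'=s-(d-1)(1/p-1/2)$. We also obtain all the intermediate rates. When covariates are present, maximum likelihood attains them without a logarithmic factor.

The closest earlier work concerns small families of models. Shibata (1981), Li (1987) and Arlot and Massart (2009) compare realized error with risk by concentration and a union bound, and Saumard (2012) gives sharp two-sided bounds for a single model. A union bound over $J$ free knots costs about $J\log n$. This exceeds $N_\gamma$ in one variable, and also for drifts that need knots in only one variable.

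For free knots, the right side of (1.1) is the ideal risk of Donoho and Johnstone (1994). Birgé and Massart (2001) give upper bounds for large families of models, and Shen et al. (2022) give oracle inequalities and minimax rates for univariate free knot splines. Their lower bounds concern the worst function in a class, whereas ours holds at each function. Univariate free knot approximation in Besov spaces is classical (Petrushev, 1988). Much less is known about tensor products with free knots, as Magueresse and Badia (2025) observe.

Our proof uses no union bound over knot configurations. The function $\eta$ determines a random collection of boxes, in most of which any space that approximates $\eta$ well contains a wide B-spline. In a fixed fraction of the boxes, the noise is positive against every wide B-spline. No choice of knots can cancel that part of the noise.

The results are stated in Section 2. Section 3 contains four lemmas, Section 4 the main proofs, and Appendix A the example with individually selected B-splines.

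Throughout, $\|\cdot\|$ is the $L_2$ norm for Lebesgue measure and $|A|$ is the Lebesgue measure of $A$. The positive constants $c$ and $C$ vary from line to line. Unless otherwise stated, they depend only on the quantities $d$, $m$ and $M_0$ introduced below.

## 2. Statement of results

### 2.1. Setup

We use the model of SH (2003), rescaled to $\mathscr U=[0,1]^d$:

$$
dY(t)=\eta(U(t))\,dt+\sigma(t)\,dW(t),\qquad U(t)=(t,X(t)),\quad 0\le t\le 1.
$$

Here $W$ is a Wiener process, $\sigma$ is known and predictable, and $X$ is a predictable vector of $d-1\ge0$ covariates, which may depend on the past of $Y$. Observation takes place while a predictable indicator $Z(t)$ equals one, and then $U(t)\in\mathscr U$. For $n$ independent copies, put

$$
\nu_n(f)=\frac1n\sum_i\int\frac{Z_if(U_i)}{\sigma_i^2}\,dt,\qquad
W_n(f)=\frac1n\sum_i\int\frac{Z_if(U_i)}{\sigma_i}\,dW_i .
$$

Write $\nu=E\nu_n$ and $\|f\|_n^2=\nu_n(f^2)$. The following condition is implied by Assumptions 2.1–2.3 of SH (2003).

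**Assumption 2.1.** For some constant $M_0$, we have $\|\eta\|_\infty\le M_0$, $Z\sigma^{-2}\le M_0$, and $|A|/M_0\le\nu(A)\le M_0|A|$ for all Borel sets $A\subset\mathscr U$.

Fix a spline order $m\ge2$. A configuration $\gamma$ consists of knots $0<\gamma_{l1}\le\dots\le\gamma_{lJ_l}<1$, of multiplicity at most $m$, in each direction $l=1,\dots,d$. Put $\gamma_{lj}=0$ for $j\le0$ and $\gamma_{lj}=1$ for $j>J_l$. The *gaps* of $\gamma$ are the numbers $\gamma_{lj}-\gamma_{l,j-1}$, and its *windows* are

$$
\gamma_{lj}-\gamma_{l,j-m+1},\qquad 1\le j\le J_l+m-1 .
$$

Its *mesh ratio* is the largest ratio of two windows in the same direction. This is the quantity bounded in (2.1) of SH (2003).

Let $\mathbb G_\gamma$ be the tensor product spline space of order $m$ with these knots, and put

$$
N_\gamma=\prod_l(J_l+m),\qquad \rho_\gamma=\min_{g\in\mathbb G_\gamma}\|g-\eta\| .
$$

The normalized log-likelihood is $\ell(g)=W_n(g)+\nu_n(g\eta)-\nu_n(g^2)/2$. Its maximizer $\hat\eta_\gamma$ over $\mathbb G_\gamma$ satisfies

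$$
\nu_n\big((\hat\eta_\gamma-\eta)b\big)=W_n(b),\qquad b\in\mathbb G_\gamma .\tag{2.1}
$$

We use versions of $W_n$ that are continuous in the knots; see Section 3.1. For a family $\Gamma$ of configurations, the two benchmarks are

$$
L_n(\Gamma)=\inf_{\gamma\in\Gamma}\|\hat\eta_\gamma-\eta\|^2,\qquad
R_n(\Gamma)=\inf_{\gamma\in\Gamma}\big(\rho_\gamma^2+N_\gamma/n\big).
$$

### 2.2. Knots chosen in hindsight

For $h,H\in(0,1]^d$, let $\Gamma(h,H)$ consist of all configurations, with any number of knots, whose windows in direction $l$ are at least $h_l$ and whose gaps are at most $H_l$. Put $v=\prod_lh_l$. The choice $H=\mathbf 1$ leaves the gaps unrestricted. The vectors $h$ and $H$, the drift and the law of the process may all depend on $n$.

**Theorem 2.1.** *Suppose that Assumption 2.1 holds, that $nv\ge\log^5n$, and that $\Gamma=\Gamma(h,H)$ is nonempty. With probability tending to one, $\hat\eta_\gamma$ exists uniquely for all $\gamma\in\Gamma$. Moreover, $L_n(\Gamma)=O_P(R_n(\Gamma))$. If $nR_n(\Gamma)\to\infty$, then*

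$$
P\big(L_n(\Gamma)\ge cR_n(\Gamma)\big)\to1 .
$$

The restriction on $v$ keeps the support of every B-spline large enough to contain data. It allows nearly $n$ parameters and polynomially large mesh ratios.

No restriction is needed in the *white noise model*, in which $\nu_n$ is Lebesgue measure, $n^{1/2}W_n$ is Gaussian white noise on $\mathscr U$, and $\hat\eta_\gamma$ is defined by (2.1). For $d=1$ this is the diffusion model with $Z\equiv\sigma\equiv1$.

**Theorem 2.2.** *In the white noise model, let $m\ge1$ and let $\Gamma$ be the family of all configurations. For every $\eta\in L_2(\mathscr U)$ and every $n\ge1$,*

$$
P\big(L_n(\Gamma)<cR_n(\Gamma)\big)\le e^{-cnR_n(\Gamma)}
\qquad\text{and}\qquad
cR_n(\Gamma)\le EL_n(\Gamma)\le R_n(\Gamma).
$$

The approximation power of the spaces does not by itself imply this. Let $\mathscr V$ be the family of nonzero spaces spanned by finitely many tensor product B-splines of order $m$, and define $\hat\eta_V$ for $V\in\mathscr V$ as in (2.1). When $d=1$, each $V$ lies in some $\mathbb G_\gamma$ with $N_\gamma\le(2m+1)\dim V$. Hence the best tradeoff between bias and variance over $\mathscr V$ has the same order as $R_n(\Gamma)$. The best realized error does not.

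**Proposition 2.1.** *In the white noise model, $\inf_{V\in\mathscr V}\|\hat\eta_V-\eta\|=0$ almost surely for every $\eta\in L_2(\mathscr U)$.*

### 2.3. Knots chosen by maximum likelihood

We return to the diffusion model. The next bound has the familiar form of dimension plus complexity (Birgé and Massart, 2001). We need a version that allows internal covariates and growing mesh ratios.

**Proposition 2.2.** *Suppose that Assumption 2.1 holds and $nv\ge\log^5n$. Let $\Gamma\subset\Gamma(h,\mathbf 1)$ be a nonempty closed family with at most $J_l$ knots in direction $l$. Put $N=\prod_l(J_l+m)$ and $J=\sum_lJ_l$, and suppose that $N+J\log n=o(nv)$. If $\hat\gamma$ maximizes $\ell(\hat\eta_\gamma)$ over $\Gamma$, then*

$$
\|\hat\eta_{\hat\gamma}-\eta\|^2=O_P\Big(\inf_{\gamma\in\Gamma}\rho_\gamma^2+\frac{N+J\log n}{n}\Big).
$$

**Corollary 2.1.** *Suppose that Assumption 2.1 holds. Let $\Gamma$ be the family of SH (2003), with exactly $J_l$ knots in direction $l$ and a fixed bound on the mesh ratio. If $N\to\infty$ and $N(N+J\log n)=o(n)$, then*

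$$
\frac{\|\hat\eta_{\hat\gamma}-\eta\|^2}{\inf_{\gamma\in\Gamma}\|\hat\eta_\gamma-\eta\|^2}=O_P\Big(1+\frac{J\log n}{N}\Big).
$$

Thus maximum likelihood is within a constant factor of hindsight whenever two directions each have at least $\log n$ knots.

### 2.4. The extent of spatial adaptation

Let $1\le p\le2$ and $d/p<s<m$. The space $B^s_{p,\infty}$ consists of the functions on $\mathscr U$ whose $m$th modulus of smoothness in $L_p$ at step $\tau$ is $O(\tau^s)$. Put

$$
\Delta=\frac1p-\frac12,\qquad s_0=s-d\Delta,\qquad s_1=s-(d-1)\Delta .
$$

For $m\le M_n\le\infty$, let $\Gamma_n$ consist of all configurations with mesh ratio at most $M_n$ and windows at least $(n^{-1}\log^5n)^{1/d}$. The numbers of knots are arbitrary. Define

$$
r_n=\max\Big\{n^{-2s_1/(2s_1+d)},\ (nM_n^d)^{-2s_0/(2s_0+d)}\Big\}.
$$

**Theorem 2.3.** *The following hold under Assumption 2.1, with constants that may also depend on $s$, $p$ and $\eta$.*

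(i) *For every $\eta\in B^s_{p,\infty}$, we have $L_n(\Gamma_n)=O_P(r_n)$. If $d\ge2$, maximum likelihood over a nonrandom subfamily of $\Gamma_n$ that does not depend on $\eta$ gives $\|\hat\eta_{\hat\gamma}-\eta\|^2=O_P(r_n)$.*

(ii) *There is an $\eta\in B^s_{p,\infty}$, depending on neither $n$ nor $M_n$, for which $P(L_n(\Gamma_n)\ge cr_n)\to1$.*

For comparison, the minimax rate over Besov balls in white noise is $n^{-2s/(2s+d)}$, and the best rate of linear estimators is $n^{-2s_0/(2s_0+d)}$; see Donoho and Johnstone (1998) for the univariate case. With a bounded mesh ratio, therefore, no knot selection rule improves on the linear rate over the whole space. The gain exhibited in SH (2003) is confined to particular functions. With $p<2$ and at least one covariate, no mesh ratio permits the minimax rate.

For example, take cubic splines with $d=2$, $p=1$ and $s=3$. The best rate is $n^{-2/3}$ for bounded $M_n$ and $n^{-5/7}$ for all $M_n\ge n^{1/28}$. The minimax rate is $n^{-3/4}$.

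**Remark.** The lower bounds cover every rule that ends by fitting a full space $\mathbb G_\gamma$ by maximum likelihood, including stepwise knot selection and cross-validation. They do not cover shrinkage of coefficients or averaging over knots. We do not determine the best constant in Theorems 2.1 and 2.2.

## 3. Preliminary lemmas

### 3.1. B-splines

Let $B_j$ be the B-spline basis of $\mathbb G_\gamma$, normalized to sum to one, and let $V_j=|\operatorname{supp}B_j|$. Then $\int B_j=m^{-d}V_j$, and $V_j\ge v$ for $\gamma\in\Gamma(h,H)$. De Boor's dual functionals (Schumaker, 1981, Theorem 4.41, applied in each variable) satisfy

$$
\lambda_j(B_k)=\delta_{jk},\qquad |\lambda_j(f)|\le CV_j^{-1}\int_{\operatorname{supp}B_j}|f| .
$$

It follows that $\mathcal I_\gamma f=\sum_j\lambda_j(f)B_j$ is a projection onto $\mathbb G_\gamma$ with norm at most $C$ on every $L_p$, $1\le p\le\infty$. It also follows that, for $1\le p\le 2$,

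$$
\Big\|\sum_jc_jB_j\Big\|_p^p\asymp\sum_j|c_j|^pV_j,\qquad
\|\mathcal I_\gamma f\|_\infty\le C(\min_jV_j)^{-1/2}\|f\| .\tag{3.1}
$$

Let $B_z$ be the univariate B-spline with knots $z_0\le\dots\le z_m$, and let $(\omega_1,\dots,\omega_m)$ be uniform on the probability simplex. The derivative formula for B-splines and the representation of Curry and Schoenberg (1966) give

$$
B_z(x)=P\Big(\sum_i\omega_iz_{i-1}\le x\Big)-P\Big(\sum_i\omega_iz_i\le x\Big).
$$

Let $\pi_z$ be the sum of the two distributions appearing here. If $\max_i|z_i-z_i'|\le\delta$, then

$$
|B_z(x)-B_{z'}(x)|\le\pi_z[x-\delta,x+\delta].\tag{3.2}
$$

For $m\ge2$ the two distributions have densities bounded by $(m-1)/(z_{m-1}-z_0)$ and $(m-1)/(z_m-z_1)$. For the first and last basis functions, one of the distributions is instead a fixed point mass at an endpoint. Since $h_l\ge v\ge1/n$, the B-splines that occur in the diffusion model are Lipschitz in their knots, in the supremum norm, with constant $Cn$; compare Stone and Huang (2002, Lemma A.1).

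We use the martingale inequality (SH, 2003, Eq. (3.9))

$$
P\big(|W_n(f)|\ge x,\ \|f\|_n\le y\big)\le2\exp\{-nx^2/(2y^2)\}.\tag{3.3}
$$

It shows that $W_n(B)$, indexed by the knots of a tensor product B-spline $B$, has sub-Gaussian increments with scale $Cn^{1/2}$ times the distance between the knot vectors. By Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8), it has a continuous version. Moreover, over pairs whose knots differ by at most $n^{-6}$,

$$
E\sup|W_n(B)-W_n(B')|\le Cn^{-5}.\tag{3.4}
$$

Extend this version linearly to each $\mathbb G_\gamma$. By continuity, the extension agrees with the original version on B-splines built from subsequences of $\gamma$, simultaneously for all $\gamma$. In the white noise model, we define $W_n$ by integration by parts against a continuous Brownian sheet.

The first lemma removes the knots that a given function does not need. For the family of all configurations, read $H=\mathbf 1$ and $h=0$ from now on.

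**Lemma 3.1.** *Let $\Gamma$ be as in Theorem 2.1 or 2.2, and let $\gamma\in\Gamma$. Let $g_*$ be piecewise polynomial, of order $m$ in each variable, on a product partition with $k_l$ intervals in direction $l$. Then $\mathcal I_\gamma g_*\in\mathbb G_{\gamma'}$ for some $\gamma'\in\Gamma$ with at most $C(k_l+1/H_l)$ knots in direction $l$. Also,*

$$
\|\mathcal I_\gamma g_*-\eta\|\le C(\rho_\gamma+\|g_*-\eta\|).
$$

**Proof.** Consider one direction and drop the index $l$. Retain the knot $\gamma_i$ if $[\gamma_{i-2m},\gamma_{i+2m}]$ contains an interior breakpoint of the partition. This retains at most $Ck$ knots.

Suppose that $\gamma_i$ is not retained. A univariate piecewise polynomial $f$ on the partition is then a single polynomial on the union of the B-spline supports that contain $\gamma_i$. Since $\mathcal I_\gamma$ reproduces polynomials, $\mathcal I_\gamma f$ is a polynomial near $\gamma_i$. Taking tensor products shows that $\mathcal I_\gamma g_*$ needs only the retained knots.

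Next, start at zero and move repeatedly to the farthest knot or endpoint within distance $H$, retaining the knots visited. Two successive moves advance by more than $H$, so this adds at most $C/H$ knots and makes every gap at most $H$. Deleting knots cannot decrease the smallest window. Hence $\gamma'\in\Gamma$.

The inequality holds because $\mathcal I_\gamma$ is a bounded projection onto $\mathbb G_\gamma$. □

### 3.2. Where knots are forced to lie

Fix a direction $l$, and view $\eta$ as a function of $u_l$ with values in the Hilbert space $\mathbb H=L_2([0,1]^{d-1})$. For an interval $I$, let $e_l(I)$ be the distance in $L_2(I;\mathbb H)$ from $\eta$ to the $\mathbb H$-valued polynomials of degree less than $m$. This is continuous in the endpoints of $I$ and tends to zero with $|I|$. Write $3T$ for the interval concentric with $T$ and three times as long.

The next proof is a one-dimensional form of the Whitney chain argument used for Poincaré inequalities; see Iwaniec and Nolder (1985).

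**Lemma 3.2.** *If $e_l(I)>0$, there is a probability distribution $\mu_I$ on countably many open intervals $T$ with $3T\subset I$ such that, for every $\gamma$ and every $g\in\mathbb G_\gamma$,*

$$
\int_{\{u_l\in I\}}(g-\eta)^2\ge c\,e_l(I)^2\,\mu_I\{T:\ T\text{ contains no knot of }\gamma\text{ in direction }l\}.
$$

**Proof.** Rescale to $I=(-1,1)$. Put $q=3/4$, $x_k=\operatorname{sign}(k)(1-q^{|k|})$ and $T_k=(x_{k-1},x_{k+1})$ for $k\in\mathbb Z$. Then $3T_k\subset I$, and each point of $I$ belongs to one or two of the $T_k$. Let $P_k$ be the best polynomial approximation to $\eta$ on $T_k$, and write $e_k=e_l(T_k)$.

For $j\ge0$, the intersection $T_j\cap T_{j+1}$ is the first quarter of $(x_j,1)$, an interval of length $q^j$. Equivalence of norms on polynomials gives

$$
\sup_{(x_j,1)}\|P_{j+1}-P_j\|_{\mathbb H}\le Cq^{-j/2}(e_j+e_{j+1}).
$$

Hence, for $k\ge1$,

$$
\|\eta-P_0\|_{L_2(T_k;\mathbb H)}\le e_k+C\sum_{j=0}^{k-1}q^{(k-j)/2}(e_j+e_{j+1}).
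$$

Negative $k$ are treated symmetrically. Squaring, summing and applying Young's convolution inequality yields $e_l(I)^2\le C\sum_ke_k^2$.

Take $\mu_I(T_k)$ proportional to $e_k^2$. If $T_k$ contains no knot, then $g$ is polynomial in $u_l$ there, so its squared error over $\{u_l\in T_k\}$ is at least $e_k^2$. Summing over these $k$ counts each point at most twice and proves the lemma. □

### 3.3. Empirical inner products

In the diffusion model, the rest of Section 3 assumes Assumption 2.1 and $nv\ge\log^5n$. Put

$$
a_n=(n^{-1}\log n)^{1/2},\qquad \varepsilon_n=a_nv^{-1/2}\le\log^{-2}n .
$$

A *box* is a product of intervals. Let $\mathscr F$ consist of the functions $(q_1+q_2\eta)1_A$, where $A\subset\mathscr U$ is a box and $q_1,q_2$ are polynomials of degree at most $2m$ in each variable that are bounded by one on $A$.

**Lemma 3.3.** *There are events $\Omega_n$ with $P(\Omega_n)\to1$ on which*

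$$
|(\nu_n-\nu)f|\le C(a_n\|f\|+a_n^2),\qquad f\in\mathscr F,\tag{3.5}
$$

*and*

$$
|(\nu_n-\nu)(gb)|\le C\varepsilon_n\|g\|\,\|b\|,\qquad g,b\in\mathbb G_\gamma,\quad\gamma\in\Gamma(h,\mathbf 1).\tag{3.6}
$$

**Proof.** The variable $\int Z\sigma^{-2}f(U)\,dt$ is bounded by $C\|f\|_\infty$ and has second moment at most $C\|f\|^2$. Bernstein's inequality therefore gives (3.5) simultaneously for any fixed list of $n^{C}$ members of $\mathscr F$, with probability tending to one.

Given $f\in\mathscr F$, replace $A$ by the largest open box inside it with vertices on the grid of mesh $1/n$. This box may be empty. On it, approximate $q_1$ and $q_2$ uniformly within $1/n$ by members of a fixed net. This produces one of $n^C$ functions $f'$, and

$$
|f-f'|\le C(n^{-1}+1_S),
$$

where $S$ is a union of at most $2d$ closed grid slabs of width $1/n$. Include all the $f'$ and the indicators of all these slabs in the list. Then $(\nu_n+\nu)|f-f'|\le Ca_n^2$ and $\|f'\|\le\|f\|+Cn^{-1/2}$, which proves (3.5).

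A product $B_jB_k$ is a sum of boundedly many members of $\mathscr F$, each of norm at most $\min(V_j,V_k)^{1/2}$. Therefore $|(\nu_n-\nu)(B_jB_k)|\le C\varepsilon_n(V_jV_k)^{1/2}$. Each $B_j$ overlaps boundedly many $B_k$, so (3.6) follows from (3.1). □

In particular, $\nu_n(A)\le C(|A|+a_n^2)$ on $\Omega_n$ for every box $A$.

### 3.4. Noisy boxes

Designate some directions as *active*. Consider closed boxes $Q=\prod_lQ_l$ with $Q_l\subset(0,1)$ in the active directions and $Q_l=[0,1]$ in the others. Let $\mathscr B(Q)$ consist of the products $b=\prod_lb_l(u_l)$ of the following form. In an inactive direction, $b_l=1$. In an active direction, $b_l=B_z$ has its knots in $Q_l$, and

$$
z_m-z_0\ge|Q_l|/2,\qquad z_{m-1}-z_0\ge h_l,\qquad z_m-z_1\ge h_l .
$$

Then $0\le b\le1_Q$ and $\int b\ge(2m)^{-d}|Q|$. If $\mathscr B(Q)$ is nonempty, then $|Q|\ge v$.

Put $\xi_Q(b)=(n/|Q|)^{1/2}W_n(b)$. Call $Q$ *noisy* if $\xi_Q(b)\ge1$ for all $b\in\mathscr B(Q)$.

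**Lemma 3.4.** *There is a $\beta>0$, depending only on $d$, $m$ and $M_0$, with the following properties.*

(i) *In the white noise model, each $Q$ is noisy with probability at least $\beta$.*

(ii) *In the diffusion model, for each fixed $\alpha>0$ there are random variables $\chi_Q\in[0,1]$ and events $E_Q$ such that*

$$
1\{Q\text{ is noisy}\}\ge\chi_Q-1_{E_Q},\qquad E\chi_Q\ge\beta-o(1),\qquad P(E_Q)\le\alpha+o(1).
$$

*If $Q$ and $Q'$ have disjoint interiors, then $\operatorname{cov}(\chi_Q,\chi_{Q'})=o(1)$. The terms $o(1)$ are uniform over boxes.*

**Proof.** If $\mathscr B(Q)$ is empty, take $\chi_Q=1$ and $E_Q=\emptyset$. Otherwise, metrize $\mathscr B(Q)$ by the largest displacement of a knot, measured relative to the corresponding side of $Q$. It has $2^{-k}$-nets $\mathscr B_k$ with at most $C2^{Ck}$ elements. By (3.2), two members at distance at most $\delta$ satisfy $\|b-b'\|^2\le\int|b-b'|\le C\delta|Q|$.

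Let $\zeta$ be the centered Gaussian process with covariance $\nu(fg)$, and put $\zeta_Q(b)=|Q|^{-1/2}\zeta(b)$. Dudley's bound gives $E\sup_b|\zeta_Q(b)|\le C$. Regress on the standard normal variable $\zeta_0=\zeta(1_Q)/\nu(Q)^{1/2}$:

$$
\zeta_Q(b)=a(b)\zeta_0+\zeta'(b),\qquad a(b)=\frac{\nu(b)}{(|Q|\,\nu(Q))^{1/2}}\in[c,C].
$$

The process $\zeta'$ is independent of $\zeta_0$, and $\sup_b|\zeta'(b)|\le C$ with probability at least $1/2$. Consequently,

$$
P\Big(\inf_{b}\zeta_Q(b)\ge3\Big)\ge\tfrac12P\big(\zeta_0\ge(3+C)/c\big)=:\beta .\tag{3.7}
$$

This proves (i).

For (ii), let $b$ and $b'$ be at distance at most $\delta$. By (3.2) and Fubini's theorem, $\nu_n|b-b'|$ is at most $2d$ times the largest $\nu_n$-mass of a slab of $Q$ of relative width $2\delta$. On $\Omega_n$ this is at most $C|Q|(\delta+\varepsilon_n^2)$. Together with the Lipschitz bound of Section 3.1, this gives

$$
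|Q|^{-1/2}\|b-b'\|_n\le C\min(\delta^{1/2}+\varepsilon_n,\ n\delta)\qquad\text{on }\Omega_n .
$$

Chain through the nets $\mathscr B_k$, $k\ge k_0\ge1$, and apply (3.3) to each link. We obtain

$$
E\Big[1_{\Omega_n}\sup_b\min_{b_0\in\mathscr B_{k_0}}|\xi_Q(b)-\xi_Q(b_0)|\Big]
\le C\sum_{k\ge k_0}k^{1/2}\min(2^{-k/2}+\varepsilon_n,\ n2^{-k}).
$$

Split the sum at $k=2\log_2n$. Since $\varepsilon_n\log^{3/2}n\to0$, it is at most $Ck_0^{1/2}2^{-k_0/2}+o(1)$. Let $E_Q$ be the event that the supremum exceeds one. For a large fixed $k_0=k_0(\alpha)$, Markov's inequality gives $P(E_Q)\le\alpha+o(1)$.

Choose a smooth $\phi$ with $1_{[3,\infty)}\le\phi\le1_{[2,\infty)}$, and put $\chi_Q=\prod_{b\in\mathscr B_{k_0}}\phi(\xi_Q(b))$. If $\chi_Q>0$ and $E_Q$ fails, then $Q$ is noisy.

The variables $\xi_Q(b)$ are jointly of the form $n^{-1/2}\sum_i\xi_{Q,i}(b)$, with centered summands that are independent and identically distributed over $i$. By the Itô isometry they have the same covariances as the $\zeta_Q(b)$. The Burkholder–Davis–Gundy inequality gives

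$$
E|\xi_{Q,1}(b)|^3\le C|Q|^{-3/2}E\Big(\int Z\sigma^{-2}b^2(U)\,dt\Big)^{3/2}\le C|Q|^{-3/2}\nu(b^2)\le Cv^{-1/2}.
$$

Both $\chi_Q$ and $\chi_Q\chi_{Q'}$ are functions of boundedly many of these variables and have bounded third derivatives. By Lindeberg's replacement argument, substituting $\zeta$ for $\xi$ changes their expectations by $O((nv)^{-1/2})=o(1)$. The remaining assertions follow from (3.7) and the independence of $\zeta$ on disjoint sets. □

## 4. Proofs of the main results

### 4.1. Proof of Theorems 2.1 and 2.2

**Upper bounds.** In white noise, $E\|\hat\eta_\gamma-\eta\|^2=\rho_\gamma^2+N_\gamma/n$, so $EL_n\le R_n$.

In the diffusion model, (3.6) shows that $\|g\|_n\asymp\|g\|$ on every $\mathbb G_\gamma$, on $\Omega_n$ and for large $n$. This gives existence and uniqueness. Let $\gamma$ be nonrandom, and let $\bar g\in\mathbb G_\gamma$ attain $\rho_\gamma$. Taking $b=\hat\eta_\gamma-\bar g$ in (2.1) gives, on $\Omega_n$,

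$$
\|\hat\eta_\gamma-\bar g\|\le C\sup_{0\ne b\in\mathbb G_\gamma}\frac{|W_n(b)|}{\nu(b^2)^{1/2}}+C\|\eta-\bar g\|_n .
$$

The supremum has second moment $N_\gamma/n$, and $E\|\eta-\bar g\|_n^2\le C\rho_\gamma^2$. Thus

$$
\|\hat\eta_\gamma-\eta\|^2=O_P(\rho_\gamma^2+N_\gamma/n),\tag{4.1}
$$

and $L_n=O_P(R_n)$. We prove the lower bounds in four steps, writing $R=R_n(\Gamma)$.

**Step 1: the number of knots that $\eta$ requires.** Let $\theta\in(0,1)$ be a small constant, to be fixed below. The constants $c$ and $C$ in Steps 1 and 2 do not depend on it. Put

$$
\Gamma_0=\{\gamma\in\Gamma:\rho_\gamma^2\le\theta^2R\}.
$$

Every other configuration has squared error greater than $\theta^2R$. We therefore need consider only $\Gamma_0$, and may assume that it is nonempty.

Let $k_l$ be the least number of intervals in a partition of $[0,1]$ with $\sum_Ie_l(I)^2\le\theta R$. It is finite because step functions are dense in $L_2$. Let $g_*$ be the orthogonal projection of $\eta$ onto the piecewise polynomials of order $m$ on the product of these partitions. This projection is a product of $d$ commuting orthogonal projections, one for each direction, so $\|g_*-\eta\|^2\le d\theta R$.

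Put $\kappa_l=\max(k_l,1/H_l)$. For $\gamma\in\Gamma_0$, Lemma 3.1 gives $\gamma'\in\Gamma$, with at most $C\kappa_l$ knots in direction $l$, such that

$$
g'=\mathcal I_\gamma g_*\in\mathbb G_\gamma\cap\mathbb G_{\gamma'},\qquad\|g'-\eta\|^2\le C\theta R\le R/2\tag{4.2}
$$

for small $\theta$. The definition of $R$ now gives $R\le R/2+N_{\gamma'}/n$. Hence $\prod_l\kappa_l\ge cnR$.

Call direction $l$ active if $\kappa_l\ge4(m+1)$. Put $K_l=\lfloor\kappa_l/(4(m+1))\rfloor$ in active directions and $K_l=1$ in the others. Then $K_l\asymp\kappa_l$, and

$$
K:=\prod_lK_l\ge cnR.\tag{4.3}
$$

**Step 2: random boxes.** In each active direction we choose $(m+1)K_l$ intervals $I$ with disjoint interiors, together with distributions $\mu_I$.

If $\kappa_l=1/H_l$, divide $[0,1]$ into $(m+1)K_l$ equal intervals, and let $\mu_I$ be concentrated on the open middle third of $I$. That third is longer than $H_l$, so it contains a knot of every $\gamma\in\Gamma$.

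Otherwise $\kappa_l=k_l$. Starting at zero, cut off successive intervals with $e_l(I)^2=\theta R/k_l$ for as long as the remaining interval has a larger value. At least $k_l-1$ intervals are cut off, since otherwise they and the remainder would contradict the minimality of $k_l$. Keep the first $(m+1)K_l$ of them, and take $\mu_I$ from Lemma 3.2.

In both cases, every $\gamma\in\Gamma_0$ satisfies

$$
\sum_I\mu_I\{T:T\text{ contains no knot in direction }l\}\le C\,\frac{\theta^2R}{\theta R/k_l}\le C\theta K_l .\tag{4.4}
$$

Now draw one interval $T$ from each $\mu_I$, independently of the data. Write $E^*$ for expectation over this draw alone. In each active direction, divide the intervals $I$ into $K_l$ consecutive groups of size $m+1$. For each group, take the closed convex hull $Q_l$ of its drawn intervals $T_0<\dots<T_m$. In inactive directions take $Q_l=[0,1]$. The products of these intervals are $K$ boxes $Q^1,\dots,Q^K$. Whatever the draw, they lie in $K$ fixed boxes with disjoint interiors.

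Say that $\gamma$ *hits* a box $Q$ if every drawn interval used to define $Q$ contains a knot of $\gamma$ in the corresponding direction. By (4.4), every $\gamma\in\Gamma_0$ satisfies

$$
E^*\#\{i:\gamma\text{ does not hit }Q^i\}\le C\theta K\le\beta K/4 ,\tag{4.5}
$$

provided that $\theta$ is small. This fixes $\theta$.

If $\gamma$ hits $Q$, then $\mathbb G_\gamma$ contains some $b_Q\in\mathscr B(Q)$. To see this, let $z_j$ be the first knot in $T_j$. Since $3T_0$ and $3T_m$ are disjoint, the distance between $T_0$ and $T_m$ is at least $|T_0|+|T_m|$. It is therefore at least $|Q_l|/2$, and so is $z_m-z_0$. The other two conditions in the definition of $\mathscr B(Q)$ follow from the lower bound on the windows of $\gamma$.

**Step 3: many boxes are noisy.** Put

$$
F=\frac1K\sum_{i=1}^KE^*1\{Q^i\text{ is noisy}\}.
$$

This random variable does not involve $\gamma$. In white noise the summands are independent, lie in $[0,1]$, and have means at least $\beta$. Hoeffding's inequality gives

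$$
P(F<\beta/2)\le\exp(-\beta^2K/2).\tag{4.6}
$$

In the diffusion model, $K\to\infty$ by (4.3), and Lemma 3.4 gives $F\ge F'-F''$, where

$$
F'=K^{-1}\sum_iE^*\chi_{Q^i},\qquad F''=K^{-1}\sum_iE^*1_{E_{Q^i}} .
$$

We have $EF'\ge\beta-o(1)$, $\operatorname{var}F'\le K^{-1}+o(1)$, and $EF''\le\alpha+o(1)$. The inequalities of Chebyshev and Markov give $\limsup_nP(F<\beta/2)\le4\alpha/\beta$. Since $\alpha$ is arbitrary, $P(F<\beta/2)\to0$.

**Step 4: the noise cannot be cancelled.** Suppose that $F\ge\beta/2$, and let $\gamma\in\Gamma_0$ be arbitrary. By (4.5), there is a draw for which at least $\beta K/4$ boxes are both noisy and hit by $\gamma$. Sum over these boxes to define $b=\sum_Q|Q|^{-1/2}b_Q\in\mathbb G_\gamma$. Then

$$
\|b\|^2\le K,\qquad W_n(b)\ge\frac{\beta K}{4n^{1/2}} .\tag{4.7}
$$

Write $D=\|\hat\eta_\gamma-\eta\|$. In white noise, (2.1) gives $W_n(b)\le DK^{1/2}$. Hence $D^2\ge\beta^2K/(16n)\ge cR$. With (4.3) and (4.6), this proves the probability bound in Theorem 2.2. The lower bound on $EL_n$ follows because $nR\ge1$.

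In the diffusion model, suppose also that $\Omega_n$ occurs. With $g'$ as in (4.2), Eq. (2.1) gives

$$
W_n(b)=\nu\big((\hat\eta_\gamma-\eta)b\big)+(\nu_n-\nu)\big((\hat\eta_\gamma-g')b\big)+(\nu_n-\nu)\big((g'-\eta)b\big).
$$

The first term is at most $CDK^{1/2}$. By (4.2) and (4.3), $\|g'-\eta\|\le C(K/n)^{1/2}$. Hence (3.6) bounds the second term by $C\varepsilon_n(DK^{1/2}+Kn^{-1/2})$.

For the third term, note that $\|g'\|_\infty\le C\|g_*\|_\infty\le C$ and $\|b\|_\infty\le v^{-1/2}$. The knots of $\gamma'$ and of the functions $b_Q$ number at most $CK_l$ in direction $l$. They divide $\mathscr U$ into at most $CK$ boxes on which $g'$ and $b$ are polynomials. Apply (3.5) on each box and sum, using the Cauchy–Schwarz inequality. The third term is at most

$$
Cv^{-1/2}\big(a_nK^{1/2}\|g'-\eta\|+Ka_n^2\big)\le C\varepsilon_n(\log n)^{1/2}Kn^{-1/2}=o(Kn^{-1/2}).
$$

Comparison with (4.7) gives $D^2\ge cK/n\ge cR$ for large $n$, uniformly over $\gamma\in\Gamma_0$. □

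### 4.2. Proof of Proposition 2.2 and Corollary 2.1

Put $\delta^2=A(N+J\log n)/n$, where $A\ge1$ is a large constant. For large $n$, we have $n^{-1}\le\delta^2\le v$ and $N\le n$. For $(g,t)\in\mathbb G_\gamma\times\mathbb R$, write $f=g-t\eta$ and define a Euclidean norm by $|(g,t)|^2=\nu(f^2)+t^2\delta^2$.

Suppose that $|(g,t)|=1$. Since $f=\mathcal I_\gamma f+t(\mathcal I_\gamma\eta-\eta)$, it follows from (3.1) that $\|f\|_\infty+\|g\|_\infty\le C/\delta$. By Bernstein's inequality and (3.3),

$$
|(\nu_n-\nu)f^2|\le1/20,\qquad|W_n(f)|\le\delta/20,\tag{4.8}
$$

except with probability $4\exp(-cn\delta^2)$.

Take an $n^{-6}$-net of $\Gamma$ for each vector of knot counts. For each of its members, take a $1/4$-net of the unit sphere just defined. Altogether there are at most $\exp\{C(N+J\log n)\}$ points. With probability as close to one as desired when $A$ is large, (4.8) holds at all of them. The supremum of a linear or quadratic form in absolute value over a sphere is at most twice its maximum over a $1/4$-net. So (4.8), with $1/10$ in place of $1/20$, then holds on these entire spheres.

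Now let $\gamma\in\Gamma$ be arbitrary and $|(g,t)|=1$. The B-spline coefficients of $g$ are at most $Cn^{1/2}$ in absolute value. Keep them fixed and move the knots to the net, obtaining $\tilde g$. Then $\|g-\tilde g\|_\infty\le Cn^{-7/2}$, and (3.4) gives $|W_n(g)-W_n(\tilde g)|=O_P(n^{-7/2})$, uniformly. Hence, outside a further event of vanishing probability, (4.8) holds with $1/6$ in place of $1/20$ for all $\gamma\in\Gamma$.

Apply this by homogeneity with $t=1$, noting that $\delta\le|(g,1)|$. Since $2\{\ell(g)-\ell(\eta)\}=2W_n(f)-\nu_n(f^2)$, we obtain

$$
\big|2\{\ell(g)-\ell(\eta)\}+\nu((g-\eta)^2)\big|\le\tfrac12\big\{\nu((g-\eta)^2)+\delta^2\big\}
$$

for all $g\in\bigcup_{\gamma\in\Gamma}\mathbb G_\gamma$. A maximizer exists on $\Omega_n$ by compactness and continuity. It satisfies $\nu((\hat\eta_{\hat\gamma}-\eta)^2)\le3\nu((g-\eta)^2)+2\delta^2$ for every such $g$, which proves the proposition.

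For the corollary, allow constants to depend on the bound for the mesh ratio. The windows in each direction sum to $m-1$. Hence $\Gamma\subset\Gamma(h,H)$ with $h_l\asymp H_l\asymp(J_l+m)^{-1}$. It follows that $v\asymp1/N$ and $R_n(\Gamma(h,H))\ge cN/n$. By Theorem 2.1, $L_n(\Gamma)\ge cN/n$ with probability tending to one. Also $L_n(\Gamma)\ge\inf_{\gamma\in\Gamma}\rho_\gamma^2$. Now apply the proposition. □

### 4.3. Proof of Theorem 2.3(i)

There are splines $g_j$ of order $m$, with simple knots at the multiples of $2^{-j}$, such that $\|\eta-g_j\|_p\le C2^{-js}$ (DeVore and Popov, 1988). Expand

$$
g_j-g_{j-1}=\sum_kc_{jk}2^{jd/2}B_{jk}
$$

in the B-splines of level $j$. By (3.1), $\|c_j\|_{\ell_p}\le C2^{-js_0}$. Also, the $L_2$ norm of any part of this sum is at most $C$ times the $\ell_2$ norm of its coefficients.

Let $j_0$ and $j_1$ be the largest integers with

$$
2^{j_0}\le(nr_n)^{1/d},\qquad2^{j_1}\le\min\big(M_n2^{j_0}/m,\ r_n^{-1/(2s_0)}\big).
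$$

Since $M_n\ge m$ and $r_n\le n^{-2s_0/(2s_0+d)}$, we have $j_1\ge j_0$.

We compress level by level, in the manner of Birgé and Massart (2000). Form $g$ by adding to $g_{j_0}$, for each $j_0<j\le j_1$, the $t_j=\lfloor2^{j_0}(j-j_0)^{-2}\rfloor$ terms of level $j$ with the largest coefficients in absolute value. Removing the $t$ largest entries of a vector leaves an $\ell_2$ norm at most $(t+1)^{-\Delta}$ times its $\ell_p$ norm. Therefore

$$
\|g-\eta\|\le C\sum_{j>j_0}2^{-j_0\Delta}(j-j_0)^{2\Delta}2^{-js_0}+C2^{-j_1s_0}\le C\big(2^{-j_0s_1}+2^{-j_1s_0}\big).
$$

The definition of $r_n$ gives $(nr_n)^{-2s_1/d}\le r_n$ and $(M_n^dnr_n)^{-2s_0/d}\le r_n$. Hence $\|g-\eta\|^2\le Cr_n$.

Each retained B-spline adds at most $m+1$ knots in each direction. Thus $g\in\mathbb G_\gamma$, where $\gamma$ has at most $(2m+3)2^{j_0}$ simple knots per direction and its gaps lie between $2^{-j_1}$ and $2^{-j_0}$. Its mesh ratio is at most $M_n$, its windows are at least $r_n^{1/(2s_0)}$, and $N_\gamma\le Cnr_n$.

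Put $v=r_n^{d/(2s_0)}$. Since $s>d/p$, we have $s_0>d/2$, so $v/r_n$ grows at least as a positive power of $n$. In particular, $\gamma\in\Gamma_n$ for large $n$, and (4.1) gives $L_n(\Gamma_n)=O_P(r_n)$.

Finally, apply Proposition 2.2 to the members of $\Gamma_n$ with at most $(2m+3)2^{j_0}$ knots per direction and windows at least $r_n^{1/(2s_0)}$. Here $N\asymp nr_n=o(nv)$ and $J\asymp N^{1/d}$. Since $N$ grows at least as a positive power of $n$, we have $J\log n=o(N)$ when $d\ge2$. □

### 4.4. Proof of Theorem 2.3(ii)

Let $\psi$ be a $C^m$ orthonormal wavelet that is orthogonal to polynomials of degree less than $m$ and is supported in $[0,S]$, where $S$ is an integer. For $j$ with $2^j\ge2S$, put

$$
\psi_{jk}(u)=\prod_{l=1}^d2^{j/2}\psi(2^ju_l-Sk),\qquad0\le k<n_j=\lfloor2^j/S\rfloor .
$$

These orthonormal functions lie along the diagonal of $\mathscr U$. Define

$$
\eta=\sum_{j,k}c_{jk}\psi_{jk},\qquad c_{j0}=2^{-js_0},\qquad c_{jk}=2^{-j(s_0+1/p)}\quad(k\ge1).
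$$

Since $s_0=s+d/2-d/p$, we have $\sup_j2^{j(s+d/2-d/p)}\|c_j\|_{\ell_p}<\infty$. This is the wavelet criterion for $\eta\in B^s_{p,\infty}$ (Meyer, 1992).

Suppose that, in some direction, $\gamma$ has no knot in $(Sk2^{-j},S(k+1)2^{-j})$. Integrating first in that direction shows that $\psi_{jk}$ is orthogonal to $\mathbb G_\gamma$. By Bessel's inequality, $\rho_\gamma^2$ is at least the sum of $c_{jk}^2$ over all such pairs $(j,k)$.

Every $\gamma$ has a direction with at most $N_\gamma^{1/d}$ knots. Take the least $j$ with $n_j\ge2N_\gamma^{1/d}$. At least half of the intervals of level $j$ contain no knot in that direction, so

$$
\rho_\gamma^2\ge\tfrac12n_j2^{-2j(s_0+1/p)}\ge c2^{-2js_1}\ge cN_\gamma^{-2s_1/d}.
$$

With $h_l=(n^{-1}\log^5n)^{1/d}$, it follows that $R_n(\Gamma(h,\mathbf 1))\ge cn^{-2s_1/(2s_1+d)}$. Theorem 2.1 proves the assertion along those $n$ for which the first term in $r_n$ is the maximum.

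For the remaining $n$, we have $r_n^{-d/(2s_0)}=M_n^dnr_n$. Choose $j$ with $2^{-2js_0}\asymp r_n$. A configuration with $\rho_\gamma\ge c_{j0}$ has squared error at least $cr_n$.

Any other $\gamma\in\Gamma_n$ has a knot in $(0,S2^{-j})$ in every direction, so its first window is less than $S2^{-j}$. Every gap is contained in a window. Hence $\gamma\in\Gamma(h,H)$ with $H_l=\min(1,SM_n2^{-j})$. If this family is nonempty, then

$$
nR_n(\Gamma(h,H))\ge\prod_lH_l^{-1}\ge cM_n^{-d}r_n^{-d/(2s_0)}=cnr_n\to\infty .
$$

A second application of Theorem 2.1 completes the proof. □

## Appendix A. Individually selected B-splines can cancel the noise

We prove Proposition 2.1. Fix a tensor product B-spline $B$ with support $\mathscr U$. For $u$ in the interior of $\mathscr U$ and small $\tau>0$, put $B_{u,\tau}=B((\cdot-u)/\tau)$.

For fixed $u$ and large $k$, the variables $2^{kd/2}W_n(B_{u,2^{-k}})$ form a nondegenerate centered stationary Gaussian sequence whose correlations tend to zero. The sequence is therefore ergodic, and almost surely it takes both signs infinitely often. By continuity, $\tau\mapsto W_n(B_{u,\tau})$ has arbitrarily small positive zeros. By Fubini's theorem, almost surely this holds for almost every $u$.

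On that event, let $f\in L_2(\mathscr U)$ be orthogonal to every $B_{u,\tau}$ with $W_n(B_{u,\tau})=0$. At each Lebesgue point $u$ of $f$, the ratio $\int fB_{u,\tau}/\int B_{u,\tau}$ tends to $f(u)$ as $\tau\to0$. Hence $f=0$ almost everywhere, and these B-splines span a dense subspace of $L_2(\mathscr U)$.

If $V$ is spanned by finitely many of them, then $W_n$ vanishes on $V$. By (2.1), $\hat\eta_V$ is the orthogonal projection of $\eta$ onto $V$. By density, its error can be made arbitrarily small. □
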